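# Counts, Correlations and the Finite Sample Bell Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill [*Statist. Sci.* **29** (2014) 512–528] proved that, under locality, realism and freedom, the CHSH sum of four sample correlations from $N$ runs exceeds $2+\eta$ with probability at most $8e^{-N\eta^2/256}$. This paper replaces 256 by 24, which is best possible. The new bound also allows the hidden variables to have memory, and the experimenter to stop at any time after run $N$.

For $\eta\le1.95$, the worst case probability is determined up to an absolute constant factor. Its exponential rate is determined for every $\eta$. The rate equals the binomial rate, known for the simpler statistic which counts wins, throughout the quantum range and far beyond, but not just below the algebraic maximum. Finally, Gill's conjecture that local realism violates the CHSH inequality at most half of the time is shown to be false.

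## 1. Introduction

A test of Bell's (1964) theorem is usually summarised by the statistic $S$ of Clauser, Horne, Shimony and Holt (1969): three sample correlations minus a fourth. Local realism says that $S$ should not be much above 2. Quantum mechanics allows $2\sqrt2$. In a finite experiment, we need to know what "not much" means.

Gill (2014, Theorem 1) gave an answer which uses no randomness except the coin tosses that choose the settings. After $N$ runs,
$$\Pr(S>2+\eta)\le 8e^{-N\eta^2/256}.\tag{1}$$
Sharp bounds are known for a different statistic, in which the random denominator of each correlation is replaced by $N/4$. Going back to the correlations themselves by a union bound loses a constant factor in the exponent, and I know of no earlier bound which avoids such a loss. I will show that it can be avoided at every value of $S$ of physical interest.

Section 2 states the inequality and Section 3 compares it with earlier work. Section 4 shows that it is sharp, and Section 5 settles Gill's conjecture. The proofs of the theorems are in the appendices.

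## 2. Bell's Inequality

I use Gill's picture of a spreadsheet. Row $j=1,2,\dots$ holds four numbers $A,A',B,B'$, each $\pm1$, the potential outcomes of run $j$. Two fair coins select a *setting* $X_j\in\{1,2,3,4\}$, and we see the corresponding member of the list
$$AB,\qquad AB',\qquad A'B,\qquad -A'B'.$$
Call the value $+1$ a win and $-1$ a loss. Averaging each product over those of the first $n$ rows in which it was seen gives
$$S_n=\langle AB\rangle_{\rm obs}+\langle AB'\rangle_{\rm obs}+\langle A'B\rangle_{\rm obs}-\langle A'B'\rangle_{\rm obs}.$$
Events about $S_n$ are understood to require that all four subsamples are nonempty. A reader who prefers to count an empty subsample as a violation should add $4(3/4)^N$ to the upper bounds below.

In (1) the spreadsheet is *fixed* in advance. I also allow spreadsheets *with memory*, whose rows are written with knowledge of all earlier settings. Formally, there is a filtration $(\mathcal F_j)$ such that row $j$ is $\mathcal F_{j-1}$-measurable, while $X_j$ is $\mathcal F_j$-measurable, uniform and independent of $\mathcal F_{j-1}$.

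**Fact 1.** *Every row loses under at least one setting. For each setting there is a row which loses under that setting only.*

*Proof.* The four members of the list multiply to $-1$. The rows $(+,-,-,+)$, $(+,+,+,-)$, $(+,-,+,+)$, $(+,+,+,+)$ lose only under settings 1, 2, 3, 4, respectively. ∎

Let $T_j$, the *type* of row $j$, be the first setting under which it loses. Among the first $n$ rows, let $N_k$ count those with $X_j=k$, and let $L_k$ count those with $X_j=T_j=k$. Then
$$S_n\le 4-2R_n,\qquad\text{where } R_n=\sum_{k=1}^4 \frac{L_k}{N_k}.\tag{2}$$
Equality holds if only the four rows just displayed are used, as they will be in all my examples.

Write $d(\ell,p)=\ell\log\frac{\ell}{p}+(1-\ell)\log\frac{1-\ell}{1-p}$, and put
$$D(\eta)=d\Bigl(\frac14-\frac\eta8,\ \frac14\Bigr),\qquad 0\le\eta\le2.$$
We have $D(0)=D'(0)=0$ and $D''\ge D''(0)=1/12$. So $D(\eta)\ge\eta^2/24$, and the ratio of the two sides tends to 1 as $\eta\to0$.

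**Theorem 1.** *For every spreadsheet, fixed or with memory, every $N\ge1$ and every $\eta\ge0$,*
$$\Pr(S_n\ge2+\eta\ \text{ for some } n\ge N)\le 8e^{-N\eta^2/24}.\tag{3}$$
*If $\eta\le9/8$, the right-hand side can be replaced by $8e^{-ND(\eta)}$.*

The second statement covers the whole quantum range $\eta\le2\sqrt2-2$.

By (3), any guarantee given by (1) can be had with less than a tenth of the runs. Gill illustrates (1) with the figures $N=15{,}000$ and $\eta=0.73$ from the Innsbruck experiment, treated as if its design were ideal. There (1) gives about $2\times10^{-13}$, while Theorem 1 gives less than $10^{-158}$.

## 3. Counts, Correlations and Memory

Barrett et al. (2002) drew attention to the difference between the sum of correlations and the total number of wins. They observed that memory cannot help with the number of wins, but can bias $S_N$ upwards. Their tail estimate for $S_N$ rests on a normal approximation, and in my notation its exponent is about $N\eta^2/384$ for small $\eta$.

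Gill (2003) applied martingale inequalities to the counts. The exact answer for the number of wins is the $\operatorname{Bin}(N,3/4)$ tail; see Bierhorst (2014) and Elkouss and Wehner (2016). The rate of that tail is $D$. The value $D(2\sqrt2-2)$, about 0.046 bits, is also the statistical strength of the CHSH experiment found by van Dam, Gill and Grünwald (2005).

These results do not give Theorem 1. As Gill (2003) remarks, one may combine a bound for the counts with separate bounds for the $N_k$. But the deviation $\eta$ must then be shared between the two. Using binomial tails for both $\sum_kL_k$ and $\max_kN_k$ gives an exponent of about $N\eta^2/96$, a quarter of the true one.

My proof treats numerators and denominators together. It uses test supermartingales, as Zhang, Glancy and Knill (2011, 2013) do for Bell tests, and averages them by the method of mixtures of Robbins (1970). Kaufmann and Koolen (2021) use products of such mixtures to handle several samples of random sizes. What is new here is a family of supermartingales with one parameter for each setting, together with an inequality (Fact 4) which makes its mixture large whenever $S_n$ is large, whatever the four subsample sizes.

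## 4. Better Bounds?

Let $P_N(\eta)$ be the largest value of $\Pr(S_N\ge2+\eta)$ over fixed spreadsheets. Let $P_N^*(\eta)$ be the supremum when memory is allowed.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $N\ge4$ and $0\le\eta\le1.95$,*
$$\frac1C\,\frac{e^{-ND(\eta)}}{1+\eta\sqrt N}\ \le\ P_N(\eta)\ \le\ P_N^*(\eta)\ \le\ C\,\frac{e^{-ND(\eta)}}{1+\eta\sqrt N}.$$

So in this range memory is worth at most a constant factor. Letting $N\to\infty$ and then $\eta\to0$, we also see that the 24 in (3) cannot be lowered. This remains so if we restrict to fixed spreadsheets and $n=N$, and replace 8 by any other constant.

Some restriction on $\eta$ is necessary in Theorem 2. Define $I(\eta)$ by
$$e^{-I(\eta)}=\sup\ \frac14\sum_{k=1}^4e^{-d(\ell_k,p_k)},\tag{4}$$
where $p$ ranges over strictly positive probability vectors, and $\ell$ over nonnegative vectors with $\sum_k\ell_k\le1-\eta/2$.

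**Theorem 3.** *For every $\eta\in[0,2]$, both $-N^{-1}\log P_N(\eta)$ and $-N^{-1}\log P^*_N(\eta)$ converge to $I(\eta)$. We have $I(\eta)=D(\eta)$ for $\eta\le1.95$, but $I(\eta)<D(\eta)$ for all $\eta<2$ sufficiently close to 2.*

Thus just below $S=4$ it is exponentially easier to fake the correlations than to fake the number of wins.

I leave two questions open. I have not located the point in $[1.95,2)$ at which $I$ first departs from $D$. Nor have I found the best value of $C$, or of the factor 8 in Theorem 1.

## 5. Computer Challenges

Prompted by the "quantum Randi challenge" of Vongehr (2013), Gill (2014, Conjecture 1) conjectured that $\Pr(S_N>2)\le\frac12$ for every fixed spreadsheet. Call a random spreadsheet *isotropic* if its rows are drawn independently and uniformly from the four in Fact 1, before any coin is tossed.

**Theorem 4.** *For the isotropic spreadsheet, as $N\to\infty$ through multiples of 4,*
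$$\Pr(S_N>2)=\frac12+\frac{1+o(1)}{3\sqrt{6\pi N}}.$$
*Hence, for every sufficiently large multiple $N$ of 4, some fixed spreadsheet has $\Pr(S_N>2)>\frac12$.*

The excess is small, and comes from the skewness of the binomial distribution. A challenge can safely be based on Theorem 1 instead. Take $N=800$ and the pass mark $1+\sqrt2$, halfway between the classical and quantum values. A local realist program passes with probability below 0.03, even if it uses memory and may carry on after run 800 for as long as it likes.

## Appendix A: Proof of Theorem 1

I need two classical results.

**Fact 2** (Ville, 1939). *If $(M_n)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(M_n\ge t\text{ for some }n)\le1/t$ for $t>0$.*

**Fact 3** (Gamma function). *If $s\ge s_0>0$, then*
$$\frac{\Gamma(s+\frac12)}{\Gamma(s_0+\frac12)}\ge\frac{(s/e)^s}{(s_0/e)^{s_0}}.$$

Fact 3 follows by integrating
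$$(\log\Gamma)'(t+\tfrac12)-\log t=\int_0^\infty e^{-tu}\Bigl(\frac1u-\frac1{2\sinh(u/2)}\Bigr)du>0.$$

Fix $r\in[1/40,1)$ and put
$$a=\frac{4-r}3,\qquad c=a-r,\qquad \rho=\frac ra,\qquad\theta=\log\frac ar\in(0,\log53].$$
Then $4r+3c=4$. Write $D$ for $D(2-2r)$, so that
$$D=\Bigl(1-\frac r4\Bigr)\log a+\frac r4\log r=\log a-\frac{\theta r}4.$$
Let $\psi(y)=y-1-\log y\ge0$. Set $\gamma=0.547$ if $\theta\le1$, and $\gamma=1/2000$ otherwise. The second case is needed only for Theorem 2.

**Fact 4** (One setting). *For each $\ell\in[0,r]$ there is an $x$ with $\gamma/(1+\gamma)\le x/r\le4$ such that*
$$x-r+\gamma r\,\psi(x/r)=\theta(\ell-r/4),\tag{5}$$
$$(1-\ell)\log(x+c)+\ell\log x\ge D.\tag{6}$$

*Proof.* Write $x=r(1+v)$ and $H(v)=v+\gamma\psi(1+v)$. Equation (5) asks that $H(v)=\theta(\ell/r-1/4)$, a number in $[-\theta/4,3\theta/4]$. The function $H$ is convex, and increasing for $v\ge-1/(1+\gamma)$. Its value at that point is $-1+\gamma\log(1+1/\gamma)$, which is below $-\theta/4$ in both cases. As $H(v)\ge v$, there is a solution with $-1/(1+\gamma)\le v\le3\theta/4$.

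Put $\psi_1=\psi(1+v)$, $\psi_\rho=\psi(1+\rho v)$ and $G=\log\frac{1+v}{1+\rho v}$. Since $x+c=a(1+\rho v)$ and $1-r/4=3r/(4\rho)$, the left side of (6) minus $D$ equals
$$r\Bigl(v-\frac{\psi_1}4-\frac{3\psi_\rho}{4\rho}\Bigr)-\frac r\theta(v+\gamma\psi_1)(\theta-G).$$
So (6) is equivalent to
$$vG-\frac\theta4\Bigl(\psi_1+\frac{3\psi_\rho}\rho\Bigr)\ge\gamma(\theta-G)\psi_1.\tag{7}$$
This is trivial for $v=0$. For the other cases, define
$$g(z)=\frac{2(1-e^{-z})}z-\frac14-\frac34e^{-z}.$$
It is decreasing, because $g'(z)=-2\int_0^1te^{-zt}dt+\frac34e^{-z}\le-\frac14e^{-z}$. Also $g(1)=\frac74-\frac{11}{4e}>0.738$ and $g(4)>0.227$.

*Case $v>0$.* The inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ gives
$$G\ge\frac{2(1-\rho)v}{2+v+\rho v},\qquad\psi_1\le\frac{v^2}{2+v},\qquad\psi_\rho\le\frac{\rho^2v^2}{2+\rho v}.$$
Replace $\theta-G$ by the larger number $\theta$ in (7), and multiply by $(2+v+\rho v)/(\theta v^2)$. It is enough to have
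$$\frac{2(1-\rho)}\theta\ge\Bigl(\frac14+\gamma\Bigr)\Bigl(1+\frac{\rho v}{2+v}\Bigr)+\frac{3\rho}4\Bigl(1+\frac v{2+\rho v}\Bigr).$$
Since $\rho=e^{-\theta}<1$, this follows from
$$g(\theta)\ge\gamma+(1+\gamma)\frac{\rho v}{2+\rho v}.$$
Now $\rho v\le\frac34\theta e^{-\theta}\le\frac3{4e}$, so the last fraction is below 0.122. The right side is therefore below 0.736 when $\theta\le1$, and below 0.123 otherwise. Both are small enough.

*Case $v=-u<0$.* Expanding the logarithms, we have $\psi_1=\sum_{i\ge2}u^i/i$, while the left side of (7) is $\sum_{i\ge2}h_iu^i/i$ with
$$h_i=\frac i{i-1}(1-\rho^{i-1})-\frac\theta4(1+3\rho^{i-1}).$$
It suffices to show that $h_i\ge\gamma(\theta-G)$ for every $i\ge2$. With $z=(i-1)\theta$,
$$h_i=\theta\Bigl[i\,\frac{1-e^{-z}}z-\frac14-\frac34e^{-z}\Bigr]=1-\frac\theta4+e^{-z}\Bigl[\theta\,\frac{e^z-1}z-\frac{3\theta}4-1\Bigr].\tag{8}$$

Suppose $\theta\le1$. If $z\le1$, then $h_i/\theta\ge g(z)\ge g(1)$. If $z\ge1$, then $i\ge1+z$ gives
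$$\frac{h_i}\theta\ge\frac34+e^{-z}\Bigl(\frac{e^z-1}z-\frac74\Bigr)\ge\frac34-\frac1e\Bigl(\frac{11}4-e\Bigr)=g(1).$$
So $h_i>0.738\,\theta$. On the other hand $H(-2/7)<-1/4$, so convexity gives $H(-2\theta/7)<-\theta/4$, and hence $u\le2\theta/7$. Consequently
$$-G\le\frac{(1-\rho)u}{1-u}\le\frac25(1-e^{-1})\,\theta<0.26\,\theta,$$
and $\gamma(\theta-G)<0.69\,\theta$, as required.

Suppose $1<\theta\le\log53$. Since $z\ge\theta$, the last bracket in (8) is at least $e^\theta-2-3\theta/4$. This exceeds $-0.04$, and is positive for $\theta\ge2$. Thus $h_i\ge\min(0.46,\ 1-\frac14\log53)>0.007$. Meanwhile $-G\le-\log(1-u)\le\log2001<8$, so $\gamma(\theta-G)<0.006$. ∎

I now construct the supermartingale. For $b\in(0,\infty)^4$, let
$$f_j=b_{X_j}+c\,\mathbf 1\{X_j\ne T_j\}.$$
Whatever the type of row $j$, the conditional mean of $f_j$ given $\mathcal F_{j-1}$ is
$$\bar f=\frac14\Bigl(\sum_kb_k+3c\Bigr)=1+\frac14\sum_k(b_k-r).$$
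Since $\bar f\le e^{\bar f-1}$, the process
$$Z_n(b)=e^{-n(\bar f-1)}\prod_{j\le n}f_j=\prod_{k=1}^4(b_k+c)^{N_k-L_k}\,b_k^{L_k}\,e^{-n(b_k-r)/4}$$
is a nonnegative supermartingale starting at 1. So is $M_n=\int Z_n(b)\,\pi(db)$, where under $\pi$ the $b_k$ are independent gamma variables with rate $\lambda>0$ and shape $\lambda r+\frac12$.

**Fact 5** (Mixture). *Suppose that $\lambda\le\gamma n/4$ and $R_n\le r$. Let $x_k$ be given by Fact 4 for $\ell_k=L_k/N_k$, and put*
$$\mu=\lambda+\frac n4,\qquad m_k=L_k+(N_k-L_k)\frac{x_k}{x_k+c},\qquad s_k=\lambda r+m_k.$$
*Then*
$$M_n\ge\Bigl(\frac\lambda\mu\Bigr)^2\exp\Bigl(nD+\frac{n\theta}4(r-R_n)+V\Bigr),$$
*where*
$$V=\sum_k\Bigl[\Bigl(\frac{\gamma n}4-\lambda\Bigr)r\,\psi\Bigl(\frac{x_k}r\Bigr)+s_k\,\psi\Bigl(\frac{\mu x_k}{s_k}\Bigr)\Bigr]\ge0.$$

*Proof.* $M_n$ is a product of four one-dimensional integrals. Consider one of them, and drop the index from $b,x,m,s,\ell$. The weighted inequality of arithmetic and geometric means gives $(b+c)/(x+c)\ge(b/x)^{x/(x+c)}$. Hence, by (6),
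$$(b+c)^{N_k-L_k}\,b^{L_k}\ge e^{N_kD}(b/x)^m.$$
The mean of $(b/x)^me^{-n(b-r)/4}$ under the gamma law is
$$e^{nr/4}\,\frac{\lambda^{\lambda r+1/2}\,\Gamma(s+\frac12)}{x^m\,\mu^{s+1/2}\,\Gamma(\lambda r+\frac12)}.$$
By Fact 3, this is at least
$$\sqrt{\frac\lambda\mu}\;e^{\mu r}\Bigl(\frac xr\Bigr)^{\lambda r}\Bigl(\frac s{e\mu x}\Bigr)^s=\sqrt{\frac\lambda\mu}\,\exp\Bigl(-\frac n4(x-r)-\lambda r\,\psi\Bigl(\frac xr\Bigr)+s\,\psi\Bigl(\frac{\mu x}s\Bigr)\Bigr).$$
Substitute for $x-r$ from (5), and multiply the four bounds. ∎

*Proof of Theorem 1.* We may assume $0<\eta\le2$. Let $\eta_0=\min(\eta,9/8)$ and $r=1-\eta_0/2$. Then $\theta\le\log(19/7)<1$, so $\gamma=0.547$ and $(1+1/\gamma)^2<8$. Put
$$J=D(\eta_0)+\theta(\eta-\eta_0)/8.$$
I show that the probability in (3) is at most $8e^{-NJ}$. We may assume $NJ>\log8>2$, since otherwise there is nothing to prove.

Take $\lambda=\gamma N/4$. If $n\ge N$ and $S_n\ge2+\eta$, then $R_n\le1-\eta/2\le r$ by (2), and Fact 5 gives
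$$M_n\ge\Bigl(1+\frac n{\gamma N}\Bigr)^{-2}e^{nJ}.$$
The logarithm of the right side has derivative $J-2/(\gamma N+n)>0$ for $n\ge N$. Therefore $M_n\ge e^{NJ}/8$, and Fact 2 gives the bound.

If $\eta\le9/8$, then $J=D(\eta)\ge\eta^2/24$. On $[9/8,2]$, $J$ is an affine function of $\eta$, and its value at $\eta=2$ is $\log a=\log(19/16)>1/6$. It lies above the convex function $\eta^2/24$ at both ends of the interval, and hence throughout. ∎

## Appendix B: Proof of Theorem 2

From now on $n=N$ in all counts, and $C$ denotes absolute constants which may change from line to line. Write $Y_j=\mathbf 1\{X_j=T_j\}$ and $L=\sum_{j\le N}Y_j=\sum_kL_k$. With or without memory, $L\sim\operatorname{Bin}(N,1/4)$.

**Fact 6** (Small drift). *Let $p\in[1/160,1/4]$. Suppose that each of $N$ successive zero–one variables has conditional mean, given its predecessors, within $\epsilon$ of $p$. Then their sum takes any given value with probability at most $C(N^{-1/2}+\epsilon)$.*

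*Proof.* Let $U_t$ be the supremum of this probability over all such sequences of length $t$ and all values. Conditioning on the first variable shows that $U_t$ is nonincreasing. Let $\beta_t$ be the $\operatorname{Bin}(t,p)$ mass function. It is unimodal, and bounded by $K/\sqrt{t+1}$ for an absolute constant $K$.

Write $\Sigma_j$ for the partial sums and $q_j$ for the conditional means. As $j$ goes from 0 to $t$, the quantity $E\beta_{t-j}(l-\Sigma_j)$ goes from $\beta_t(l)$ to $\Pr(\Sigma_t=l)$. Its $j$th increment is
$$E\bigl[(q_j-p)\bigl(\beta_{t-j}(l-\Sigma_{j-1}-1)-\beta_{t-j}(l-\Sigma_{j-1})\bigr)\bigr]\le2\epsilon\,U_{j-1}\max\beta_{t-j},$$
by unimodality. Thus
$$U_t\le\frac K{\sqrt{t+1}}+2K\epsilon\sum_{j=1}^t\frac{U_{j-1}}{\sqrt{t+1-j}}.$$
Since $\sum_{j=1}^t(j(t+1-j))^{-1/2}\le4$, induction gives $U_t\le2K/\sqrt{t+1}$ whenever $t=0$ or $16K\epsilon\sqrt{t+1}\le1$. Take the largest such $t\le N$. Either $t=N$ or $16K\epsilon\sqrt{t+2}>1$, and in both cases $U_N\le U_t$ gives the result. ∎

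Let $\mathcal E$ be the event that all $N_k>0$. Its complement has probability at most $4(3/4)^N$. Define $\xi=0$ off $\mathcal E$, and on $\mathcal E$ put
$$\xi=\frac N4R_N-L=\sum_{j\le N}Y_j\Bigl(\frac N{4N_{X_j}}-1\Bigr).\tag{9}$$

**Fact 7** (Isotropic rows). *For the isotropic spreadsheet with $N\ge4$, the sequence $(Y_j)$ is independent of the settings, and $E(\xi^2\mid L)\le C_0$ for an absolute constant $C_0$.*

*Proof.* Given the settings, the $Y_j$ are independent with mean $1/4$, which proves the first claim. The weights in (9) sum to zero, and their squares sum to $W=\sum_k(N_k-N/4)^2/N_k$. Given the settings and $L$, the variable $\xi$ is the total of a sample of $L$ weights drawn without replacement. Its second moment is therefore
$$\frac{L(N-L)}{N(N-1)}\,W\le\frac W3.$$
Splitting according to whether $N_k\ge N/8$, and using Hoeffding's (1963) bound $\Pr(N_k<N/8)\le e^{-N/32}$, gives $E(W\mathbf 1_{\mathcal E})\le6+4N^2e^{-N/32}\le C$. ∎

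*Proof of Theorem 2.* Put $r=1-\eta/2\ge1/40$, and note that $\eta/C\le\theta\le C\eta$, with $\theta=0$ when $\eta=0$. Comparing the two binomial mass functions gives
$$\Pr(L=l)=e^{-ND+\theta(l-Nr/4)}\,\Pr\bigl(\operatorname{Bin}(N,r/4)=l\bigr).\tag{10}$$

*Upper bound.* If $\eta\sqrt N\le1$, then $ND\le C$ and there is nothing to prove. Otherwise, apply Fact 5 with $\lambda=\gamma N/8$ on the event $R_N\le r$. Write $\alpha_k=x_k-r$ and $\delta_k=\ell_k-r/4$.

The numbers $r$, $\gamma$, $x_k$, $s_k/N$ and $\mu/N$ all lie in a fixed compact subset of $(0,\infty)$. On such sets $\psi(y)\ge(y-1)^2/C$. Hence
$$\sum_k\Bigl[N\alpha_k^2+\frac{(s_k-\mu x_k)^2}N\Bigr]\le CV.\tag{11}$$
By (5), $\theta|\delta_k|\le C|\alpha_k|$. Next,
$$\frac{m_k}{N_k}=1-\frac{(1-\ell_k)c}{x_k+c},$$
and the right side equals $r$ when $\ell_k=r/4$ and $x_k=r$. As $c=a(1-e^{-\theta})\le4\theta/3$, it follows that $|m_k/N_k-r|\le C|\alpha_k|$. Combining this with $s_k-\mu x_k=m_k-Nr/4-\mu\alpha_k$ gives
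$$|N_k-N/4|\le C\bigl(|s_k-\mu x_k|+N|\alpha_k|\bigr).$$
Since $\sum_k\delta_k\le0$, these estimates and (11) yield
$$\theta\Bigl(L-\frac{Nr}4\Bigr)=\theta\sum_kN_k\delta_k\le\sum_k\Bigl|N_k-\frac N4\Bigr|\,\theta|\delta_k|\le CV.$$
So on the event $\{R_N\le r,\ L=l\}$, with $l>Nr/4$,
$$M_N\ge C^{-1}\exp\bigl(ND+\theta(l-Nr/4)/C\bigr).\tag{12}$$

Now let $Q_b$ be the probability measure with density $\prod_{j\le N}(f_j/\bar f)$, which is at least $Z_N(b)$. Under $Q_b$, the conditional mean of $Y_j$ given $\mathcal F_{j-1}$ is $q_j=b_{T_j}/(4\bar f)$. It satisfies
$$|4q_j-r|=\Bigl|b_{T_j}-r-q_j\sum_k(b_k-r)\Bigr|\le\sum_k|b_k-r|.$$
The gamma mean and variance give $\int|b_k-r|\,\pi(db)\le C/\sqrt N$. By Fact 6, therefore,
$$E\bigl(M_N\mathbf 1\{L=l\}\bigr)\le\int Q_b(L=l)\,\pi(db)\le C/\sqrt N.$$
Use this with (12) for $l>Nr/4$, and use (10) for $l\le Nr/4$. For every $l$ we obtain
$$\Pr(R_N\le r,\ L=l)\le CN^{-1/2}\exp\bigl(-ND-\theta|l-Nr/4|/C\bigr).$$
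The sum over $l$ is at most $Ce^{-ND}/(\theta\sqrt N)$, and (2) completes the upper bound.

*Lower bound.* The isotropic spreadsheet is a mixture of fixed ones, so it is enough to treat it. Let $K_0=2\sqrt{C_0}$. By (9), Fact 7 and Chebyshev's inequality, if $N\ge10$ and $l\le Nr/4-K_0$, then
$$\Pr(S_N\ge2+\eta\mid L=l)\ge1-\tfrac14-4(3/4)^N\ge\tfrac12.$$
Consider the $\lceil\sqrt N/(1+\theta\sqrt N)\rceil$ largest such integers $l$. For these, $\theta(Nr/4-l)\le C$ and $Nr/4-l\le K_0+1+\sqrt N$. Once $N$ exceeds an absolute constant, (10) and Stirling's formula give $\Pr(L=l)\ge e^{-ND}/(C\sqrt N)$ for each of them. Summing proves the bound for such $N$.

For the finitely many remaining $N\ge4$, the event $\mathcal E\cap\{L=0\}$ has positive probability and gives $S_N=4$. ∎

## Appendix C: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* I use the method of types (see Csiszár, 1998). Put $r=1-\eta/2$. Fix a possible value $(n_{tk})$ of the table which counts rows of type $t$ and setting $k$, such that $R_N\le r$. Write its row sums as $Np_t$, its column sums as $Nw_k$, and its diagonal entries as $Nw_k\ell_k$.

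Let $q(k\mid t)=n_{tk}/(Np_t)$, or $1/4$ if $p_t=0$. The product $\prod_j4q(X_j\mid T_j)$ has mean 1, even with memory. When the given table occurs, the logarithm of this product is
$$\sum_{t,k}n_{tk}\log\frac{4n_{tk}}{Np_t}\ \ge\ N\sum_kw_k\bigl[\log(4w_k)+d(\ell_k,p_k)\bigr]\ \ge\ -N\log\Bigl(\frac14\sum_ke^{-d(\ell_k,p_k)}\Bigr),\tag{13}$$
by two applications of the log-sum inequality. The last expression is at least $NI(\eta)$. This is so even if some $p_t=0$, because $e^{-d(\ell,p)}$ is continuous in $p\in[0,1]$. Each table thus has probability at most $e^{-NI(\eta)}$, and
$$P_N^*(\eta)\le(N+1)^{16}e^{-NI(\eta)}.$$

Conversely, take any $p$ and $\ell$ allowed in (4), and draw the types independently from $p$. Let $w$ be the probability vector proportional to $e^{-d(\ell_k,p_k)}$, which makes the second inequality in (13) an equality. Choose integers $N_k=Nw_k+O(1)$ with sum $N$, and $L_k=\lfloor N_k\ell_k\rfloor$. These counts give $S_N\ge2+\eta$. By Stirling's formula, minus the logarithm of their multinomial probability is the middle expression of (13) plus $o(N)$. Some fixed spreadsheet does at least as well as this random one, so both limits equal $I(\eta)$.

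Theorem 2 now shows that $I=D$ on $[0,1.95]$. Finally, for fixed $p\in(0,1)$ and $\ell\downarrow0$,
$$e^{-d(\ell,p)}=(1-p)\bigl(1+\ell\log(1/\ell)+O(\ell)\bigr).$$
As $r\downarrow0$, this gives $4e^{-D(\eta)}=3+\frac34r\log(1/r)+O(r)$. Choosing $\ell=(r,0,0,0)$ and $p_1=1/8$ in (4) gives $4e^{-I(\eta)}\ge3+\frac78r\log(1/r)+O(r)$, which is larger for small $r>0$. ∎

*Proof of Theorem 4.* Let $N=4\nu$. By (2) and (9), the events $\{S_N>2\}$ and $\{L+\xi<\nu\}$ agree on $\mathcal E$, whose complement has exponentially small probability. I first show that $\xi$ serves only to break ties fairly.

Fix an integer $i$ and condition on $L=\nu+i$. By Fact 7, this leaves the law of the settings unchanged. On $\mathcal E$,
$$\xi=\sum_k\sqrt N\Bigl(\frac N{4N_k}-1\Bigr)\cdot\frac{L_k-LN_k/N}{\sqrt N}.$$
By the multinomial central limit theorem, the vector of first factors converges in law to a nonzero centred Gaussian vector $\zeta$, spherically symmetric in the hyperplane of vectors with sum zero. Given settings with $N_k/N\to1/4$, the vector $(L_k)$ is multivariate hypergeometric. So the vector of second factors converges to another such Gaussian vector $\zeta'$, whose law does not depend on the settings or on $i$. Hence $\xi$ converges in law to $\zeta\cdot\zeta'$, with $\zeta$ and $\zeta'$ independent. This limit is symmetric, has no atoms, and is the same for every $i$.

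Let $\sigma_i$ be $1$, $\frac12$ or $0$ according as $i<0$, $i=0$ or $i>0$. Put
$$\tau_N(i)=\Pr(\xi<-i\mid L=\nu+i)-\sigma_i,$$
with $\tau_N(i)=0$ if $\nu+i$ is not a possible value of $L$. We have just seen that $\tau_N$ converges pointwise to an odd function of $i$. By Fact 7, $|\tau_N(i)|\le C_0/i^2$ for $i\ne0$. Moreover, $\sqrt N\Pr(L=\nu+i)$ is uniformly bounded, and has a limit which does not depend on $i$. Dominated convergence gives
$$\Pr(L+\xi<\nu)-\Pr(L<\nu)-\tfrac12\Pr(L=\nu)=\sum_i\Pr(L=\nu+i)\,\tau_N(i)=o(N^{-1/2}).$$

It remains to use the lattice Edgeworth expansion (Feller, 1971, Section XVI.4, Theorem 2). For fixed $p\in(0,1)$ and $L\sim\operatorname{Bin}(N,p)$ with $Np$ an integer, it gives
$$\Pr(L<Np)+\tfrac12\Pr(L=Np)=\frac12+\frac{1-2p}{6\sqrt{2\pi Np(1-p)}}+o(N^{-1/2}).$$
Taking $p=1/4$ proves the formula. The probability for the isotropic spreadsheet is an average of probabilities for fixed spreadsheets, so for large $N$ one of those exceeds $\frac12$. ∎
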